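# Honest confidence intervals for transported complier effects with unequal samples: the exact length frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax expected length of honest confidence intervals for a target-population complier effect. The data are $n$ source records and $m$ independent target covariate records, and the result holds for all $n,m$ and every first-stage floor $0<a\le1/4$. Covariates lie in $[0,1]^d$, arm means are $\beta$-Hölder, and both covariate densities are $\gamma$-Hölder, for known $\gamma\ge\beta>0$. The propensity is either $\gamma$-Hölder or known. We assume density envelopes, overlap, bounded outcomes, a valid monotone instrument, and transport of complier shares and complier-weighted effects. For $d=1$, $\beta=\gamma=1/8$ and an unknown propensity, the order is

$$
\min\Big\{1,\ \frac{n^{-1/3}}a+\min\big(m^{-1/2}a^{-4/9},\,m^{-1/10}\big)+\min\Big(\frac{(nm)^{-1/6}}a,\,(nma^2)^{-1/10}\Big)\Big\}.
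$$

This answers an open question of CausalSmith [2026], whose main theorem is the case $m=n$. In general the frontier is not an estimation rate divided by the first stage, because monotonicity makes the conditional contrasts small when compliance is small. One finite-sample honest interval attains every phase. The lower bound uses no-defiers laws and covers all measurable confidence sets.

## 1 Introduction

A transported complier effect is a ratio of two encouragement contrasts, each learned in a source study and averaged over a target population. The two populations are usually sampled at very different costs, and the denominator may be small. This paper determines how both sample sizes and the compliance share jointly limit the precision of honest inference.

CausalSmith [2026, Theorem 1] treats two samples of the same size $n$, a scalar covariate, and nuisance functions with Hölder exponent $1/8$. The minimax expected length at first-stage floor $a$ is then of order $\min\{1,n^{-1/3}/a\}$. Remark 1 of that paper asks for the exact order with unrelated sample sizes, for a single interval attaining it, and for a matching no-defiers lower family.

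Theorem 1 below supplies all three, with no logarithmic gap. It keeps the causal and transport restrictions of that model. It allows every dimension, every smoothness $\beta>0$ of the arm means, and every smoothness $\gamma\ge\beta$ of the densities and propensity. It also covers a known propensity, as in a randomized encouragement trial.

One might expect the answer to be the error at fixed compliance divided by $a$. That rule is wrong by polynomial factors. Without defiers, both conditional contrasts have $L^1$ norm at most a constant times the first stage, so errors in the covariate densities matter less as the instrument weakens. Three consequences follow.

- The model of CausalSmith [2026] has six phases once the sample sizes differ (Corollary 1).
- Inverse proportionality to $a$ fails even with equal samples when the propensity is known (Corollary 2).
- If the first stage is large relative to the source estimation error, optimal length vanishes whenever $m\to\infty$, however slowly (Corollary 3). The naive rule would demand $m\gg a^{-2}$.

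The attaining interval first bounds the compliance share using half of the source sample. That bound determines which spatial scales of the contrasts to estimate and how far to correct the bias at each scale. The converse combines six families of instrumental-variable laws. In one of them, fine-scale confounding hides a coarse-scale association between effects and the target density.

Section 2 discusses earlier work, Section 3 specifies the model, Section 4 states the results, and Section 5 interprets them. Appendices A and B develop the upper and lower bounds, and Appendix C proves the main results.

## 2 Related work

The closest work is CausalSmith [2026]. We adopt its model, its length criterion, and its inversion of an affine score calibrated by a mean-square bound. We also use its continuum argument for the converse, and Family 5 below adapts its joint perturbation of the propensity and outcome cells. Its score tolerance does not depend on compliance, whereas ours must.

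Identification of complier effects is due to Imbens and Angrist [1994]. Rudolph and van der Laan [2017], Clark et al. [2024] and Chen and Huang [2025] develop regular inference for transported complier or principal effects at a fixed first stage. The inequality between the outcome and receipt contrasts that drives our results is a familiar implication of instrument validity [Balke and Pearl, 1997; Kitagawa, 2015]. Our contribution is to determine its effect on minimax length.

For rough functionals, the exponent $4\beta/(d+4\beta)$ goes back to Bickel and Ritov [1988] and Birgé and Massart [1995]. Zeng et al. [2025] give minimax lower bounds and higher-order estimators for transport functionals without an instrument. Our bias correction keeps selected products of multiresolution components, following Kerkyacharian and Picard [1996] and Robins et al. [2008, 2017]. Lemma 2 refines that approach to one output scale at a time, with a bias bound proportional to the $L^1$ norm of the regression function. Lemma 6(a) is a Poisson version of the mixture comparison of Robins et al. [2009].

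Score inversion originates with Anderson and Rubin [1949] and Fieller [1954], and Smucler et al. [2025] study it for complier effects. Spending part of the error probability on a preliminary nuisance bound follows Berger and Boos [1994]. The passage from inclusion probabilities to expected length is the identity of Pratt [1961].

## 3 Model and inference criterion

Fix $d\ge1$, $0<\beta\le\gamma$, $0<\alpha<1$, $0<c_f<1<C_f$ and $L>1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these quantities. Function norms and inner products use Lebesgue measure on $[0,1]^d$.

For $t>0$ and $k=\lceil t\rceil-1$, the norm $\|h\|_{H^t}$ is the maximum of the supremum norms of the partial derivatives of order at most $k$ and the $(t-k)$-Hölder seminorms of those of order $k$.

### 3.1 Primitive variables and samples

Each population has a law for a covariate $X\in[0,1]^d$, potential receipts $D(0),D(1)\in\{0,1\}$, and potential outcomes under receipt $Y(0),Y(1)\in[0,1]$. Subscripts $S$ and $T$ denote source and target. With $\mathsf C=1\{D(1)>D(0)\}$, the first stage and the effect are

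$$
\mu=E_T[\mathsf C],\qquad \theta=E_T[(Y(1)-Y(0))\mathsf C]/\mu\in\Theta=[-1,1].
$$

**Assumption 1 (Sampling).** We observe $n$ i.i.d. source records $(X,Z,D,Y)$, with binary encouragement $Z$, and independently $m$ i.i.d. target covariates.

### 3.2 Regularity and assignment design

Write $e(x)=P_S(Z=1\mid X=x)$. For $A\in\{Y,D\}$, let $G_{Az}(x)=E_S[A\mid X=x,Z=z]$ and $\Delta_A=G_{A1}-G_{A0}$.

**Assumption 2 (Envelopes and smoothness).** The covariate densities $f_S,f_T$ take values in $[c_f,C_f]$ and have $H^\gamma$ norm at most $L$. Each $G_{Az}$ has $H^\beta$ norm at most $L$. Also $1/4\le e\le3/4$.

**Assumption 3 (Design).** In the *learned design*, $e$ is unknown and $\|e\|_{H^\gamma}\le L$. In the *known design*, $e$ equals a given measurable function $e^0$ with values in $[1/4,3/4]$.

### 3.3 Causal and transport restrictions

**Assumption 4 (Instrument validity).** In the source, $Z$ is independent of the potential variables given $X$, and $D=D(Z)$, $Y=Y(D)$. In both populations, $D(1)\ge D(0)$.

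**Assumption 5 (Transport and relevance).** The conditional means of $\mathsf C$ and of $(Y(1)-Y(0))\mathsf C$ given $X$ agree across populations, and $\mu>0$.

### 3.4 Honesty and expected length

For either design, let $\mathcal M$ be the class of laws satisfying Assumptions 1–5.

**Definition 1 (Length frontier).** A data-dependent set $\mathcal C\subseteq\Theta$ with measurable graph is *honest* if $P(\theta(P)\in\mathcal C)\ge1-\alpha$ for all $P\in\mathcal M$. With $|\cdot|$ denoting Lebesgue measure, put

$$
L_{n,m}(a)=\inf_{\text{honest intervals }\mathcal C}\ \sup_{P\in\mathcal M:\ a\le\mu(P)\le1/4}E_P|\mathcal C|,\qquad 0<a\le\tfrac14 .
$$

For the learned design with $d=1$ and $\beta=\gamma=1/8$, this is the criterion in Definition 10 of CausalSmith [2026].

## 4 Main results and an attaining interval

### 4.1 Components of the rate

Put

$$
s=\frac\beta d,\quad g=\frac\gamma d,\quad \sigma=s+g,\quad
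\omega=\frac g{1+2g},\quad \rho=\frac\sigma{1+2\sigma},\quad \zeta=\frac{\sigma+g}{2+2\sigma+2g}.
$$

For $0<a\le1$, define

$$
\begin{aligned}
R_1(a)&=\min\{(ma^{1/(1+s)})^{-1/2},\ m^{-\omega}\},\\
R_2(N,a)&=\min\{N^{-\rho}/a,\ (Na^2)^{-\omega}\},\\
R_3(a)&=\min\{(n^2m)^{-\zeta}/a,\ (n^2m\,a^{1/\rho})^{-\omega}\}.
\end{aligned}
$$

The source scale $r_n$ and the rate $F$ depend on the design:

$$
\begin{aligned}
\text{learned:}&\quad r_n=n^{-1/2}+n^{-2\rho}, & F(a)&=r_n/a+R_1(a)+R_2(nm,a)+R_3(a);\\
\text{known:}&\quad r_n=n^{-1/2}, & F(a)&=r_n/a+R_1(a)+R_2\big(n(n\wedge m),a\big).
\end{aligned}
$$

In both cases $F$ is nonincreasing.

### 4.2 Estimators and score interval

The transported contrasts $T_A=\int f_T\Delta_A$ satisfy $T_D=\mu$ and $T_Y=\theta\mu$. Split the source sample in half and put $\Gamma=C_f/c_f$. For $n$ at least a constant $n_0$, Lemma 3 provides two ingredients.

The first half gives a statistic $\hat\nu$ such that, for some $\nu(P)\in[\mu/\Gamma,\Gamma\mu]$,

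$$
E_P(\hat\nu-\nu)^2\le C_1^2r_n^2. \tag{1}
$$

For each $b\in(0,1]$, the second half and the target sample give estimators $\hat T_A^{\,b}$ such that

$$
E_P(\hat T_A^{\,b}-T_A)^2\le C_2^2\,b^2F(b)^2\qquad\text{whenever }\mu(P)\le b. \tag{2}
$$

**Definition 2 (Score interval).** Let $\lambda_\alpha=\sqrt{3/\alpha}$. Let $\hat b$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\,2\Gamma(|\hat\nu|+\lambda_\alpha C_1r_n)\}$. Set

$$
I_{n,m}=\big\{t\in\Theta:\ |\hat T_Y^{\,\hat b}-t\,\hat T_D^{\,\hat b}|\le2\lambda_\alpha C_2\,\hat bF(\hat b)\big\}.
$$

Replace this set by $\{0\}$ if it is empty, and take $I_{n,m}=\Theta$ if $n<n_0$.

### 4.3 The exact frontier

**Theorem 1 (Exact length frontier).** Fix $d\ge1$, $0<\beta\le\gamma$, the other constants of Section 3, and either design. There are $0<c_0<C_0<\infty$ such that the following hold for all integers $n,m\ge1$.

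- **(Attainment.)** The interval $I_{n,m}$ is honest, and $E_P|I_{n,m}|\le C_0\min\{1,F(\mu(P))\}$ for every $P\in\mathcal M$.
- **(Converse.)** For every honest set $\mathcal C$ and every $0<a\le1/4$,
$$\sup_{P\in\mathcal M:\ \mu(P)=a}E_P|\mathcal C|\ge c_0\min\{1,F(a)\}.$$

Consequently, uniformly in $n$, $m$ and $0<a\le1/4$,

$$
L_{n,m}(a)\asymp\min\{1,F(a)\}.
$$

**Corollary 1 (The unequal-sample question).** In the learned design with $d=1$ and $\beta=\gamma=1/8$,

$$
L_{n,m}(a)\asymp\min\Big\{1,\ \frac{n^{-1/3}}a+\min\big(m^{-1/2}a^{-4/9},m^{-1/10}\big)+\min\Big(\frac{(nm)^{-1/6}}a,(nma^2)^{-1/10}\Big)\Big\}.
$$

At $m=n$ this is of order $\min\{1,n^{-1/3}/a\}$. All six expressions govern the frontier somewhere:

| $m$ | $a$ | Order of $L_{n,m}(a)$ |
|---|---|---|
| $n$ | $n^{-1/2}$ | $1$ |
| $n^2$ | $1/4$ | $n^{-1/3}/a$ |
| $n^{4/5}$ | $1/4$ | $(nm)^{-1/6}/a$ |
| $n^{4/5}$ | $n^{-1/6}$ | $(nma^2)^{-1/10}$ |
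| $n^{1/10}$ | $1/4$ | $m^{-1/2}a^{-4/9}$ |
| $n^{1/10}$ | $n^{-1/5}$ | $m^{-1/10}$ |

**Corollary 2 (Known propensity, equal samples).** In the known design with $d=1$ and $\beta=\gamma=1/8$, for $0<a\le1/4$,

$$
L_{n,n}(a)\asymp
\begin{cases}
1,& a\le n^{-1/2},\\
n^{-1/2}/a,& n^{-1/2}\le a\le n^{-3/8},\\
(na)^{-1/5},& n^{-3/8}\le a\le n^{-1/6},\\
n^{-1/3}/a,& a\ge n^{-1/6}.
\end{cases}
$$

**Corollary 3 (Vanishing length).** Under the conditions of Theorem 1, $L_{n,m}(a)\to0$ along a sequence of triples $(n,m,a)$ if and only if $r_n/a\to0$ and $m\to\infty$.

## 5 Discussion and open questions

The term $r_n/a$ comes from source sampling noise and, in the learned design, from adjustment for confounding. Neither error shrinks with compliance.

The term $R_1$ arises because compliers can concentrate on a region of volume $a^{1/(1+s)}$, which contains about $ma^{1/(1+s)}$ target records. When that region is very small, smoothness of $f_T$ lets nearby records substitute. The term then saturates at the pointwise density estimation rate $m^{-\omega}$.

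The term $R_2$ measures undetectable association between a contrast and a covariate density. On cubes of volume $1/J$, the contrast can oscillate with amplitude of order $\min\{J^{-s},a\}$. The two branches correspond to whether smoothness or monotonicity is the binding restriction.

The term $R_3$ arises when confounding at a finer scale conceals this oscillation. It is redundant in Corollary 1 but not in general. For $d=2$, $\beta=\gamma=1/8$ and $a=n^{-0.13}$, it dominates all other terms at $m=n^{1/2}$ through its first branch, and at $m=n^{2/5}$ through its second.

Corollary 1 also settles sample allocation in its model. Up to constants, a small length $\varepsilon$ is attainable exactly when

$$
n\gtrsim(a\varepsilon)^{-3},\qquad m\gtrsim\min\{\varepsilon^{-2}a^{-8/9},\varepsilon^{-10}\},\qquad nm\gtrsim\min\{(a\varepsilon)^{-6},a^{-2}\varepsilon^{-10}\}.
$$

### 5.1 Open questions

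We do not determine the frontier for $\gamma<\beta$. Rough design densities are known to change minimax rates in related problems [Hou and Li, 2026], so further phases may occur there. Separate exponents for the two densities and the propensity are also untreated.

### 5.2 Limitations

The interval needs the smoothness exponents and envelopes as inputs. Its constants are conservative, and its pilot searches a finite net. The results concern statistical optimality and make no claim of computational efficiency.

# Appendices

## A Identification and upper-bound proofs

### A.1 Identification and the size of the contrasts

**Lemma 1 (Contrast bounds).** For $P\in\mathcal M$, we have $T_D=\mu$, $T_Y=\theta\mu$, and $|\Delta_Y|\le\Delta_D$ almost everywhere. In particular $\|\Delta_A\|_1\le\mu/c_f$ for both responses.

*Proof.* By Assumption 4, $\Delta_D(x)=E_S[D(1)-D(0)\mid X=x]=E_S[\mathsf C\mid X=x]$. Likewise

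$$
\Delta_Y(x)=E_S[Y(D(1))-Y(D(0))\mid X=x]=E_S[(Y(1)-Y(0))\mathsf C\mid X=x].
$$

Since $|Y(1)-Y(0)|\le1$, this gives $|\Delta_Y|\le\Delta_D$. Integrating against $f_T\ge c_f$ and using Assumption 5 gives the other claims. ∎

### A.2 Projections

A *resolution* is an element of $\{1,2^d,2^{2d},\dots\}$. At resolution $J$, partition the covariate space into $J$ equal dyadic cubes. Let $\ell=\lfloor\gamma\rfloor+1$, and let $\Pi_J$ be the $L^2$ projection onto functions that are polynomials of degree less than $\ell$ on each cube. Put $\Lambda_1=\Pi_1$ and $\Lambda_J=\Pi_J-\Pi_{J/2^d}$ for $J>1$. The $\Lambda_J$ are mutually orthogonal projections of rank $O(J)$ that sum to the identity. We use three standard facts.

- **(P1)** The kernel $\Pi_J(x,x')$ is $O(J)$ and vanishes unless $x,x'$ share a cube. Hence $\Pi_J$ and $\Lambda_J$ are uniformly bounded on $L^1$ and $L^\infty$, and $\|h\|_\infty\lesssim J\|h\|_1$ on their ranges.
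- **(P2)** For $t\in\{\beta,\gamma\}$, $\ \|h-\Pi_Jh\|_\infty+\|\Lambda_Jh\|_\infty\lesssim J^{-t/d}\|h\|_{H^t}$.
- **(P3)** If $h$ is a polynomial of bounded degree on each cube of resolution $J'$, then $\|\Lambda_Jh\|_\infty\lesssim\min\{1,(J'/J)^{\ell/d}\}\|h\|_\infty$.

Rescaling an orthonormal polynomial basis gives (P1). Taylor's theorem then gives (P2). It also gives (P3), because within each cube the derivatives of $h$ of order $\ell$ are $O(J'^{\,\ell/d}\|h\|_\infty)$.

### A.3 Estimating one scale of a regression function

Consider marks $U,W$ of a source record, bounded by 4 in absolute value, and define $q$ and $G$ by

$$
q(x)=f_S(x)E[U\mid X=x],\qquad q(x)G(x)=f_S(x)E[W\mid X=x].
$$

We use the following choices.

- *Learned design:* $U=1\{Z=z\}$ and $W=UA$, so that $G=G_{Az}$.
- *Known design:* $U=1$ and $W=A\{Z/e^0(X)-(1-Z)/(1-e^0(X))\}$, so that $G=\Delta_A$.

In each case $\|G\|_{H^\beta}\lesssim1$, and $q$ lies in $\mathcal Q=\{q:\ q\ge c_f/4,\ \|q\|_{H^\gamma}\le L'\}$ for a constant $L'$. Put $\bar p=\lceil\max\{4,2/g\}\rceil$ and $\eta=\min\{1,4\rho\}$. Thus $n^{2-\eta}=n\vee n^{2/(1+2\sigma)}$.

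**Algorithm 1 (Estimator of $\Lambda_JG$).** The inputs are $n\ge\bar p+2$ records, a resolution $J$, and a real $K\in[n,n^{2-\eta}]$.

1. Form a pilot block and evaluation blocks $0,\dots,\bar p$, each of size $\lfloor n/(\bar p+2)\rfloor$. The *empirical projection* of a mark $\xi$ at resolution $J'$ is the block average of $\xi\,\Pi_{J'}(\cdot,X)$.

2. On the pilot block, let $\tilde q$ be the empirical projection of $U$ at the smallest resolution $J_0\ge n^{1/4}$. Fix a finite $1/n$-net of $\mathcal Q$ in supremum norm, contained in $\mathcal Q$. Let $\hat q$ be its first element closest to $\tilde q$.

3. Write $v=q/\hat q$, $h_0=vG$ and $h_1=\dots=h_{\bar p}=v$. Use the mark $W/\hat q(X)$ on block 0 and $U/\hat q(X)$ on blocks $i\ge1$. Given the pilot, empirical projections on block $i$ are unbiased for the projections of $h_i$.

4. Let $n_*$ and $\bar k$ be the smallest resolutions at least $n$ and $n^{1/s}$. Put $E_1=\Pi_{n_*}$ and $E_k=\Lambda_{n_*k}$ for resolutions $1<k\le\bar k$. For $0\le p\le\bar p$, expand
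$$
\prod_{i=0}^p\Pi_{n_*\bar k}h_i=\sum_{k_0,\dots,k_p}\prod_{i=0}^pE_{k_i}h_i .
$$
The *leading index* of a summand is the first $i$ at which $k_i$ is maximal. A *group* $\Psi$ is the sum of all summands with a given leading index $i$ and given $(k_l)_{l\ne i}$. Attach to it
$$
k^*=\max_{l\ne i}k_l,\qquad u=\frac1{k^*}\prod_{l\ne i}k_l,\qquad t=\frac K{nk^*},
$$
with $k^*=u=1$ when $p=0$. *Retain* the group if $u\le t^{1-\eta/2}$, and discard it otherwise.

5. Form $\hat\Psi$ by replacing each projection of $h_l$ with its empirical version from block $l$. With $c_p=(-1)^p\binom{\bar p+1}{p+1}$, output
$$
\hat G_{J,K}=\sum_{p=0}^{\bar p}c_p\sum_{\Psi\text{ retained}}\Lambda_J\hat\Psi .
$$

Within a group, $k_i$ ranges over all values at least $k^*$ or over all values above $k^*$. The leading operator therefore telescopes. It equals either $\Pi_{n_*\bar k}$, which requires $k^*=1$, or $\Pi_{n_*\bar k}-\Pi_{J'}$ with $J'\asymp nk^*$. Every group with $k^*=1$ is retained.

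**Lemma 2 (Error at one scale).** We have $\hat G_{J,K}=\Lambda_JG+B+\Xi$, where $B$ and $\Xi$ are random elements of the range of $\Lambda_J$. Surely,

$$
\|B\|_\infty\lesssim K^{-g}(K\vee J)^{-s},\qquad \|B\|_1\lesssim K^{-g}\|G\|_1 .
$$

For every fixed $\varphi\in L^2$, $\ E\langle\varphi,\Xi\rangle^2\lesssim\|\varphi\|_2^2K/n^2$. In particular $E\|\Xi\|_2^2\lesssim JK/n^2$.

*Proof.* **1. Polynomial approximation.** On each pilot cube, the coefficients of $\tilde q-\Pi_{J_0}q$ are centered averages of independent variables bounded by $O(J_0)$. Hoeffding's inequality and summation over cubes give, for fixed $k\ge1$,

$$
E\|\tilde q-\Pi_{J_0}q\|_\infty^{2k}\lesssim J_0(J_0^2/n)^k\lesssim n^{-k/4}.
$$

Also $\|\Pi_{J_0}q-q\|_\infty\lesssim n^{-g/4}$ and $\|\hat q-q\|_\infty\le2\|\tilde q-q\|_\infty+1/n$. The choice of $\bar p$ thus gives $E\|1-v\|_\infty^{2(\bar p+1)}\lesssim1/n$.

Because $\hat q\in\mathcal Q$ and $\gamma\ge\beta$, we surely have $\|v\|_{H^\gamma}+\|h_0\|_{H^\beta}\lesssim1$ and $\|h_0\|_1\lesssim\|G\|_1$. The binomial theorem gives

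$$
G=G(1-v)^{\bar p+1}+\sum_pc_p\,h_0v^p .
$$

Replacing every $h_i$ by $\Pi_{n_*\bar k}h_i$ changes the sum by $O(1/n)$ uniformly. Hence $G=\mathrm{Rem}+\sum_pc_p\sum_\Psi\Psi$ with $E\|\mathrm{Rem}\|_\infty^2\lesssim1/n$. Define

$$
B=-\sum_pc_p\sum_{\text{discarded}}\Lambda_J\Psi,\qquad
\Xi=\sum_pc_p\sum_{\text{retained}}\Lambda_J(\hat\Psi-\Psi)-\Lambda_J\mathrm{Rem}.
$$

**2. Variance of a group.** Condition on the pilot. By telescoping, $\hat\Psi$ is a signed sum of at most $2^{p+1}$ products of empirical projections. Their resolutions $J_l'$ satisfy $J_l'\le n_*k_l$ for $l\ne i$.

The inner product of $\varphi$ with one such product is an average over tuples containing one record from each of its blocks. For nonempty $\mathcal S\subseteq\{0,\dots,p\}$, let $\kappa_{\mathcal S}$ be the conditional mean of the averaged kernel given the records indexed by $\mathcal S$. The Hoeffding decomposition bounds the variance by a constant times $\sum_{\mathcal S}n^{-|\mathcal S|}E\kappa_{\mathcal S}^2$.

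Let $J_{\mathcal S}=\max_{l\in\mathcal S}J_l'$, and let $Q$ be the cube at that resolution containing the record of a maximizing index. By (P1), $\kappa_{\mathcal S}$ vanishes unless each record $l\in\mathcal S$ lies in the resolution-$J_l'$ cube containing $Q$. For each fixed $Q$, this has probability $\lesssim\prod_{\mathcal S}1/J_l'$. The factors outside $\mathcal S$ are bounded, so

$$
\kappa_{\mathcal S}^2\lesssim\Big(\prod_{\mathcal S}J_l'\int_Q|\varphi|\Big)^2\le\Big(\prod_{\mathcal S}J_l'\Big)^2J_{\mathcal S}^{-1}\int_Q\varphi^2 .
$$

Summing over $Q$ gives $E\kappa_{\mathcal S}^2\lesssim\|\varphi\|_2^2\,J_{\mathcal S}^{-1}\prod_{\mathcal S}J_l'$. Cancel $J_{\mathcal S}$ against $J_i'$ if $i\in\mathcal S$, and against any one factor otherwise. The remaining $|\mathcal S|-1$ factors are each $\lesssim nk_l$. Therefore

$$
\operatorname{Var}\langle\varphi,\hat\Psi\rangle\lesssim\|\varphi\|_2^2\,\frac{k^*u}n=\|\varphi\|_2^2\,\frac K{n^2}\,\frac ut .
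$$

**3. Retained groups.** A retained group has $t\ge1$ and $\sqrt{u/t}\le t^{-\eta/4}$. The possible values of $t$ form a geometric sequence, and $O((1+\log t)^{\bar p})$ retained groups share each value. Their standard deviations therefore sum to $O(\|\varphi\|_2\sqrt K/n)$. Apply this with $\Lambda_J\varphi$ and add the remainder, using $K\ge n$, to bound $E\langle\varphi,\Xi\rangle^2$. Summing over an orthonormal basis of the range of $\Lambda_J$ bounds $E\|\Xi\|_2^2$.

**4. Size of a discarded group.** Here $k^*>1$. Put $\varpi=\prod_{l\ne i,\ k_l>1}(nk_l)^{-g}$. We claim

$$
\|\Lambda_J\Psi\|_\infty\lesssim\varpi\,(nk^*\vee J)^{-s},\qquad \|\Lambda_J\Psi\|_1\lesssim\varpi\,\|G\|_1. \tag{3}
$$

By (P1) and (P2), each summand of $\Psi$ has supremum norm $\lesssim\varpi(nk_i)^{-s}$. This is immediate if $i=0$, and follows from $g\ge s$ if $i\ne0$ and $k_0=1$. In the remaining case, $k_0\le k_i$ gives

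$$
(nk_i)^{-g}(nk_0)^{-s}\le(nk_i)^{-s}(nk_0)^{-g}.
$$

The summand is piecewise polynomial at resolution $n_*k_i$. By (P3), applying $\Lambda_J$ contributes the factor $\min\{1,(nk_i/J)^{\ell/d}\}$. Since $\ell/d>s$, summing over $k_i\ge k^*$ proves the first bound.

For the second bound, take the factor containing $h_0$ in $L^1$, where its norm is $\lesssim\|G\|_1$, and take all others in $L^\infty$. If $i=0$, the others contribute $\varpi$. If $i\ne0$, the telescoped leading factor is $\lesssim(nk^*)^{-g}\le(nk_0)^{-g}$, so they again contribute at most a constant times $\varpi$.

**5. Discarded groups.** We have $(nk^*\vee J)^{-s}\le(1\vee t)^s(K\vee J)^{-s}$. By (3), it suffices to prove

$$
\sum_{\text{discarded}}\varpi\,(1\vee t)^s\lesssim K^{-g}.
$$

For $t<1$, we have $\varpi\le K^{-g}t^gu^{-g}$, and the sum is a product of geometric series.

A discarded group with $t\ge1$ has $u>t^{1-\eta/2}\ge1$. At least two nonleading $k_l$ then exceed one, so $\varpi\le K^{-g}t^g(nu)^{-g}$. Using $s\le g$ and $t\le K/n\le n^{1-\eta}$,

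$$
\varpi\,t^s\le K^{-g}\Big(\frac{t^2}{nu}\Big)^g\le K^{-g}\Big(\frac{t^{1+\eta/2}}n\Big)^g\le K^{-g}n^{-g\eta/2}.
$$

There are $O((\log n)^{\bar p})$ groups in all, which completes the proof. ∎

### A.4 Mean-square control

Let $\hat\Delta_{A;J,K}$ be the output of Algorithm 1 in the known design, and the difference of its outputs for the two arms in the learned design. Given $b\in(0,1]$, put $\bar b=b$ in the known design and $\bar b=1$ in the learned design. Define

$$
\mathsf t(J)=m^{-1/2}\min\{b\sqrt J,\sqrt{bJ^{-s}}\},\qquad
\mathsf b(J,K)=(JK)^{-g}\min\{\bar b,K^{-s},J^{-s}\}.
$$

The costs of dropping and of keeping resolution $J$ are

$$
\mathsf d(J)=J^{-g}\min\{b,J^{-s}\},\qquad
\mathsf k(J,K)=\mathsf t(J)+\mathsf b(J,K)+\big(J^{-g}+\sqrt{J/m}\big)\frac{\sqrt K}n .
$$

Let $K_J$ minimize $\mathsf k(J,\cdot)$ on $[n,n^{2-\eta}]$. Let $\mathcal J$ contain the resolutions with $J^{2g}\le m$ and $\mathsf k(J,K_J)\le\mathsf d(J)$. Writing $\mathbb P_m$ for the target sample average, set

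$$
\hat T_A^{\,b}=\sum_{J\in\mathcal J}\mathbb P_m\hat\Delta_{A;J,K_J}.
$$

We will use the inequality

$$
(n^2m)^{-\zeta}\le\{n(n\wedge m)\}^{-\rho}. \tag{4}
$$

It holds because $n^2m\ge\{n(n\wedge m)\}^{3/2}$, while $\frac32\sigma\le\sigma+g\le2\sigma$ gives $\zeta\ge\frac34\rho$.

**Lemma 3 (Mean-square bounds).** With $n\ge\bar p+2$ source records, $\hat T_A^{\,b}$ satisfies (2), and there is a source statistic satisfying (1).

Halving $n$ changes $r_n$ and $F$ by bounded factors. The lemma therefore supplies the ingredients of Section 4.2 with $n_0=2(\bar p+2)$.

*Proof.* **1. One resolution.** Let $\mu\le b$ and omit $A$. Lemma 1, (P1) and (P2) give

$$
\|\Lambda_J\Delta\|_1\lesssim b,\qquad\|\Lambda_J\Delta\|_\infty\lesssim\min\{Jb,J^{-s}\},\qquad\|\Lambda_Jf_T\|_\infty\lesssim J^{-g}.
$$

Hence the $J$th term of $T=\sum_J\langle\Lambda_Jf_T,\Lambda_J\Delta\rangle$ is $O(\mathsf d(J))$. For a kept resolution, the error in that term is

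$$
\langle\Lambda_Jf_T,B+\Xi\rangle+(\mathbb P_m-E_T)(\Lambda_J\Delta+B+\Xi).
$$

By Lemma 2, the first part has root mean square $\lesssim\mathsf b(J,K)+J^{-g}\sqrt K/n$. Given the source sample, the second has root mean square $\lesssim m^{-1/2}\|\Lambda_J\Delta+B+\Xi\|_2$. Here $\Xi$ contributes $\sqrt{JK/(n^2m)}$. Since $\|h\|_2^2\le\|h\|_1\|h\|_\infty$, the function $\Lambda_J\Delta$ contributes $\mathsf t(J)$.

In the known design, $B$ obeys the same norm bounds as $\Lambda_J\Delta$. In the learned design, $J^{2g}\le m$ gives $m^{-1/2}\|B\|_2\le J^{-g}\|B\|_\infty\lesssim\mathsf b(J,K)$. Minkowski's inequality now yields

$$
\{E(\hat T^{\,b}-T)^2\}^{1/2}\lesssim bm^{-1/2}+\sum_{J^{2g}\le m}\min\{\mathsf d(J),\mathsf k(J,K_J)\}. \tag{5}
$$

The first term accounts for $J^{2g}>m$ and is at most $bR_1(b)$.

**2. Choice of $K$.** Put $N=n^2m$. Let $K'>0$ solve $K^{-g}\min\{\bar b,K^{-s}\}=\sqrt K/n$. The common value is $\bar bR_2(n^2,\bar b)$, and $K'\le n^{2-\eta}$. Let $K''>0$ solve $\mathsf b(J,K)=\sqrt{JK/N}$. Balancing each of the three entries of $\mathsf b$ separately shows that the common value is $\epsilon(J)=\min\{\epsilon_1,\epsilon_2,\epsilon_3\}$, where

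$$
\epsilon_1=J^{s/(1+2\sigma)}N^{-\rho},\qquad
\epsilon_2=J^{-s/(1+2g)}N^{-\omega},\qquad
\epsilon_3=\bar b\,(N\bar b^2)^{-\omega}.
$$

Evaluating $\mathsf k$ at $K=n\vee(K'\wedge K'')$ gives

$$
\mathsf k(J,K_J)\lesssim J^{-g}\{n^{-1/2}+\bar bR_2(n^2,\bar b)\}+\mathsf t(J)+\sqrt{J/(nm)}+\epsilon(J). \tag{6}
$$

The quantity in braces equals $r_n$ in the learned design. It is at most $bF(b)$ in both designs, so the first term of (6) sums to $O(bF(b))$.

**3. Summation.** The sum over resolutions of the minimum of an increasing and a decreasing power of $J$ is at most a constant times their value at the crossing point. We apply this to the following pairs.

| Increasing | Decreasing | Crossing value |
|---|---|---|
| $b\sqrt{J/m}$ | $\sqrt{bJ^{-s}/m}$ | $b(mb^{1/(1+s)})^{-1/2}$ |
| $b\sqrt{J/m}$ | $bJ^{-g}$ | $bm^{-\omega}$ |
| $\sqrt{J/(nm)}$ | $J^{-\sigma}$ | $(nm)^{-\rho}$ |
| $\sqrt{J/(nm)}$ | $bJ^{-g}$ | $b(nmb^2)^{-\omega}$ |
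| $\epsilon_1$ | $\epsilon_2$ | $N^{-\zeta}$ |
| $\epsilon_1$ | $bJ^{-g}$ | $b(Nb^{1/\rho})^{-\omega}$ |

Thus the last three terms of (6), each capped by $\mathsf d(J)$, sum to at most constant multiples of $bR_1(b)$, $bR_2(nm,b)$ and $bR_3(b)$. With (5), this proves (2) in the learned design.

In the known design, put $N_0=n(n\wedge m)$, so that $N=N_0(n\vee m)$. The fifth row and (4) give $\sum_J\epsilon(J)\lesssim N_0^{-\rho}$. The sum in (5) has $O(\log 2m)$ terms, so also

$$
\sum_{J^{2g}\le m}\epsilon(J)\lesssim\log(2m)\,(n\vee m)^{-\omega}\,b(N_0b^2)^{-\omega}\lesssim b(N_0b^2)^{-\omega}.
$$

This sum is therefore $O(bR_2(N_0,b))$, which proves (2).

**4. The preliminary statistic.** In the known design, average the mark $W$ for $A=D$. It is unbiased for $\nu=\int f_S\Delta_D$, with variance at most $16/n$. In the learned design, take $\hat\nu=\int\hat\Delta_{D;1,K}$ with $K=n^{2-\eta}$, and $\nu=\int\Delta_D$. Lemma 2 bounds its root mean square error by a constant times $K^{-\sigma}+\sqrt K/n\lesssim r_n$. In both cases, $\Delta_D\ge0$ implies $\mu/\Gamma\le\nu\le\Gamma\mu$. ∎

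## B Lower-bound construction and proof

### B.1 Admissible instrumental-variable laws

**Lemma 4 (No-defiers realization).** Let $f_S,f_T$ be positive densities and let $e$ take values in $[1/4,3/4]$. Let measurable functions $c,w,\Delta$ satisfy $0<c\le1/2$, $|w|\le1/4$ and $|\Delta|\le c/2$. Some law with these densities and this propensity satisfies Assumptions 4 and 5 and has

$$
G_{D0}=0,\qquad G_{D1}=c,\qquad G_{Y1}=\tfrac12+w,\qquad G_{Y0}=\tfrac12+w-\Delta .
$$

With $\tilde y=2y-1$ for $y\in\{0,1\}$, its source density is

$$
\begin{cases}
f_S(1-e)\{\tfrac12+\tilde y(w-\Delta)\},&(Z,D,Y)=(0,0,y),\\
f_S\,e\,\{\tfrac{1-c}2+\tilde yw\},&(Z,D,Y)=(1,0,y),\\
f_S\,e\,c/2,&(Z,D,Y)=(1,1,y).
\end{cases} \tag{7}
$$

*Proof.* Use the following conditional law given $X$ in both populations. With probability $c$, the unit is a complier with independent Bernoulli outcomes $Y(1)$ and $Y(0)$ of means $\frac12$ and $\frac12-\Delta/c$. Otherwise it is a never-taker, and $Y(0)=Y(1)$ is Bernoulli with mean $\frac12+w/(1-c)$. Draw $Z$ independently given $X$, with propensity $e$. The bounds make these valid probabilities, and summing over the two types gives (7). ∎

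For these laws, $\mu=\int f_Tc$ and $\theta=\int f_T\Delta/\mu$.

### B.2 Comparing mixtures

The *Poisson experiment* replaces $n,m$ by independent Poisson sample sizes with those means. Its data are independent across disjoint cubes. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products and is at most the chi-square divergence. Total variation is at most $\mathsf H$.

**Lemma 5 (From a continuum to length).** There is $\delta_\alpha>0$ with the following property. For $\tau\in[0,1]$, let $\pi_\tau$ be a finitely supported prior on $\{P\in\mathcal M:\mu=a,\ \theta=\theta_\tau\}$, where $\theta_\tau$ is continuous in $\tau$ and $\theta_0=0$. Suppose the mixtures $M_\tau$ in the Poisson experiment satisfy $\mathsf H^2(M_\tau,M_0)\le\delta_\alpha$ for all $\tau$. Then every honest set obeys

$$
\sup_{P\in\mathcal M:\ \mu=a}E_P|\mathcal C|\ge\tfrac12(1-\alpha)|\theta_1|.
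$$

*Proof.* The probability that both Poisson counts reach their means does not depend on $P$. By the central limit theorem, it is at least an absolute constant $p_0>0$. Conditioning on this event and subsampling reproduces the fixed-size experiment. With $\delta_\alpha=p_0^2(1-\alpha)^2/4$, each fixed-size mixture is thus within total variation $(1-\alpha)/2$ of the one at $\tau=0$.

Every $t$ between $0$ and $\theta_1$ equals some $\theta_\tau$. By honesty, $t\in\mathcal C$ with probability at least $(1-\alpha)/2$ under the mixture at $\tau=0$. Integrate over $t$, and bound the prior average of $E_P|\mathcal C|$ by its supremum. ∎

Fix a finite measure $\lambda$ of total mass $|\lambda|$. For $|h|\le1/2$ with $\int h\,d\lambda=0$, let $\mathrm{Po}(h)$ be the law of the Poisson process with intensity $(1+h)\lambda$. Put $\overline{\mathrm{Po}}(h)=\frac12\{\mathrm{Po}(h)+\mathrm{Po}(-h)\}$. The density of $\mathrm{Po}(h)$ relative to $\mathrm{Po}(0)$ at the points $o_j$ is $\mathcal L_h=\prod_j(1+h(o_j))$. The Poisson generating functional gives

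$$
E_0\mathcal L_h\mathcal L_{h'}=\exp\!\int hh'\,d\lambda,\qquad
\mathsf H^2(\mathrm{Po}(h),\mathrm{Po}(h'))\le\int(h-h')^2d\lambda. \tag{8}
$$

**Lemma 6 (Sign mixtures).**

(a) If $|\lambda|\le1$, then

$$
\mathsf H^2\big(\overline{\mathrm{Po}}(h),\overline{\mathrm{Po}}(h')\big)\lesssim|\lambda|^2\,\|h-h'\|_\infty^2\,(\|h\|_\infty\vee\|h'\|_\infty)^2 .
$$

(b) Let $I=\int h^2d\lambda\le1$. Let $V_\pm$ be any two probability laws on a common space, with average $\bar V$. Then

$$
\mathsf H^2\Big(\tfrac12\{V_+\otimes\mathrm{Po}(h)+V_-\otimes\mathrm{Po}(-h)\},\ \bar V\otimes\mathrm{Po}(0)\Big)\le I^2+2I\,\mathsf H^2(V_+,V_-).
$$

*Proof.* (a) With $k$ observed points, the density of $\overline{\mathrm{Po}}(h)$ is $\sum_{|\mathcal S|\text{ even}}\prod_{j\in\mathcal S}h(o_j)$, and it is at least $2^{-k}$. The two densities agree for $k\le1$. For $k\ge2$, they differ by at most $k2^k\|h-h'\|_\infty(\|h\|_\infty\vee\|h'\|_\infty)$. Now use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ and $\sum_{k\ge2}k^28^k|\lambda|^k/k!\lesssim|\lambda|^2$.

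(b) Put $\xi=d(V_+-V_-)/d(2\bar V)$. Under $\bar V$, it has mean zero and second moment at most $\mathsf H^2(V_+,V_-)$. The likelihood ratio is $\frac12(\mathcal L_h+\mathcal L_{-h})+\frac12\xi(\mathcal L_h-\mathcal L_{-h})$. By (8), the chi-square divergence equals $\cosh I-1+E\xi^2\sinh I$, which gives the bound. ∎

### B.3 Six families

Define

$$
\psi(x)=(2x_1-1)\prod_{i=1}^d\exp\Big\{-\frac1{x_i(1-x_i)}\Big\}\quad\text{on }(0,1)^d,
$$

and $\psi=0$ elsewhere. This function is smooth, bounded by one, nonzero almost everywhere in the cube, and odd under $x_1\mapsto1-x_1$. Let $\psi_Q$ be its rescaled copy on a cube $Q$. For resolutions $J$ and $K$, set

$$
\phi=\sum_{Q\text{ at resolution }J}\pm\psi_Q,\qquad \chi=\sum_{Q\text{ at resolution }K}\pm\psi_Q,
$$

with all signs independent and uniform. The functions $\phi^2$ and $\chi^2$ do not depend on the signs.

Suppose $J\le K$ and $\Phi$ is smooth on $[-1,1]^2$, with its derivatives bounded by constants. The derivatives of $\Phi(\phi,\chi)$ of order $k$ are $O(K^{k/d})$. Interpolating between consecutive orders gives

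$$
\|\Phi(\phi,\chi)\|_{H^\beta}\lesssim K^s,\qquad\|\Phi(\phi,\chi)\|_{H^\gamma}\lesssim K^g. \tag{9}
$$

The same bounds hold for smooth functions of one field, or of one bump, at its own resolution.

**Lemma 7 (Termwise lower bounds).** For every honest set and $0<a\le1/4$, the quantity $\sup_{P\in\mathcal M:\,\mu=a}E_P|\mathcal C|$ is at least a constant times $\min\{1,R\}$ for each summand $R$ of $F(a)$.

*Proof.* Unless changed below, the inputs of Lemma 4 take the default values $f_S=f_T=1$, $c=a$ and $w=\Delta=0$. The default propensity is $e^0$ in the known design and $1/2$ in the learned design. On each cube, $\lambda$ is the default source or target intensity. Each relative perturbation $h$ below has $\lambda$-integral zero on its cube, by symmetry of $\psi$, $Y$ or $Z$.

Each family has an amplitude $\kappa$. By (9), its perturbations are $O(\kappa)$ in the required Hölder norms. For a small constant $\kappa$, every law therefore meets the conditions of Lemma 4 and belongs to $\mathcal M$. Each has $\mu=a$. We show that $\mathsf H^2(M_\tau,M_0)\lesssim\kappa^2$, so that Lemma 5 applies after $\kappa$ is reduced once more. Families 1–3 serve both designs.

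**Family 1: source sampling.** Take the constant contrast $\Delta=\tau\kappa\min\{a,n^{-1/2}\}$. By (7), $h=-2\tilde y\Delta1\{Z=0\}$, so (8) gives $\mathsf H^2\lesssim\kappa^2$. Here $\theta_\tau=\tau\kappa\min\{1,n^{-1/2}/a\}$. This proves the whole lemma if $a<n^{-1/2}$, so assume $a\ge n^{-1/2}$ from now on.

**Family 2: concentrated compliers.** Let $J$ be the largest resolution at most $\min\{a^{-1/(1+s)},m^{1/(1+2g)}\}$. Then $aJ\le J^{-s}$ and $\sqrt{J/m}\le J^{-g}$. For one cube $Q$ at this resolution, take

$$
c=a\Big\{1+\kappa\Big(J\psi_Q^2-\int\psi^2\Big)\Big\},\qquad
\Delta=\tfrac12\kappa aJ\psi_Q^3,\qquad
f_T=1+\tau\kappa\sqrt{J/m}\,\psi_Q .
$$

Oddness of $\psi$ gives $\mu=a$. Only the target law varies with $\tau$, and (8) gives $\mathsf H^2\le\kappa^2$. We have $\theta_\tau=\frac12\tau\kappa^2\sqrt{J/m}\int\psi^4$ and $\sqrt{J/m}\asymp R_1(a)$.

**Family 3: contrast and target density.** For $N\ge n$, put $x_N=\min\{N^{1/(1+2\sigma)},(Na^2)^{1/(1+2g)}\}\ge1$. It solves

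$$
x^{-g}\min\{a,x^{-s}\}=\sqrt{x/N},\qquad\text{with common value }aR_2(N,a). \tag{10}
$$

Let $J$ be the smallest resolution at least $x_{nm}$, and let $\delta=\min\{a,J^{-s}\}$. Put $I_S=n\delta^2/J$ and $I_T=mJ^{-1-2g}$, so that $JI_SI_T\le1$. Take

$$
\Delta=\tau_S\kappa\delta\phi,\qquad f_T=1+\tau_T\kappa J^{-g}\phi,
$$

where $(\tau_S,\tau_T)=(1,\tau)$ if $I_T\le I_S$, and $(\tau,1)$ otherwise.

On each cube, apply Lemma 6(b). The sample whose law depends on $\tau$ supplies $\mathrm{Po}(\pm h)$, and the other sample supplies $V_\pm$. With (8), this gives

$$
\mathsf H^2\lesssim J\kappa^4(I_S\wedge I_T)(I_S\vee I_T)\le\kappa^4 .
$$

Moreover $\theta_\tau=\tau\kappa^2(\delta J^{-g}/a)\int\psi^2$, so $\theta_1\asymp\kappa^2R_2(nm,a)$.

**Family 4: contrast and source density (known design).** If $x_{n^2}<n$, then (10) gives $R_2(n^2,a)\le n^{-1/2}/a$, and Family 1 suffices. Otherwise let $K\ge n$ be the smallest resolution at least $x_{n^2}$, and let $\delta=\min\{a,K^{-s}\}$. Start from $u=\kappa K^{-g}\chi$ and $v=\kappa\delta\chi$, and multiply the one with the smaller amplitude by $\tau$. Take

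$$
f_S=1+u,\qquad\Delta=v/(1+u).
$$

By (7), $h=u-2\tilde yv1\{Z=0\}$, which on each cube is odd in that cube's sign. Lemma 6(a) and (10) give

$$
\mathsf H^2\lesssim K(n/K)^2\kappa^4\delta^2K^{-2g}\le\kappa^4 .
$$

Reflection within each cube gives $a\theta_\tau=-\int uv/(1-u^2)$, which does not depend on the signs. Hence $|\theta_1|\asymp\kappa^2R_2(n^2,a)$. Together with Family 3, this covers $R_2(n(n\wedge m),a)$ and completes the known design.

The last two families concern the learned design. Given small functions $u,v$, both take

$$
e=\frac{1+u}2,\qquad w=\frac v{1+u},\qquad\Delta=-\frac{2uv}{1-u^2}. \tag{11}
$$

Then $w-\Delta=v/(1-u)$. In the three rows of (7), the relative perturbation $h$ equals

$$
-u+2\tilde yv,\qquad u+\frac{2\tilde yv}{1-a},\qquad u, \tag{12}
$$

which is linear in $(u,v)$.

**Family 5: confounding.** If $\sigma\ge1/2$, then $r_n\asymp n^{-1/2}$ and Family 1 suffices. Otherwise let $K\ge n$ be the smallest resolution at least $\max\{n^{2/(1+2\sigma)},a^{-1/\sigma}\}$. Use (11) with $u=\tau\kappa K^{-g}\chi$ and $v=\kappa K^{-s}\chi$. Then $|\Delta|\le4\kappa^2K^{-\sigma}\le a/2$. By (12), Lemma 6(a) and $g\ge s$,

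$$
\mathsf H^2\lesssim K(n/K)^2\kappa^4K^{-2\sigma}\le\kappa^4 .
$$

The effect $\theta_\tau=\int\Delta/a$ does not depend on the signs, and $|\theta_1|\asymp\kappa^2\min\{1,n^{-2\rho}/a\}$.

**Family 6: confounding at a finer scale.** Put $N=n^2m$ and

$$
k=\max\{a^{-1/\sigma},N^{1/(2+2\sigma+2g)}\},\qquad x=(Nk^{-1-2\sigma})^{1/(1+2g)} .
$$

Substitution shows that $x\le k$ and

$$
aR_3(a)=k^{-\sigma}x^{-g}=\sqrt{xk/N}=x^{s/(1+2\sigma)}N^{-\rho}. \tag{13}
$$

Two cases are already covered.

- If $x<m^2$, the last form in (13) and $2s\le\sigma$ give $R_3(a)\le n^{-2\rho}/a$.
- If $x\ge m^2$ and $k<n$, then (13) bounds $aR_3(a)$ by both $x^{-g}\min\{a,x^{-s}\}$ and $\sqrt{x/(nm)}$. The first is decreasing in $x$ and the second increasing, so (10) gives $R_3(a)\le R_2(nm,a)$.

Assume therefore that $x\ge m^2$ and $k\ge n$. Let $J\le K$ be the smallest resolutions at least $x$ and $k$. Use (11) with

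$$
u=\kappa K^{-g}\phi\chi,\qquad v=\kappa K^{-s}\chi,\qquad\text{and take}\quad f_T=1+\tau\kappa J^{-g}\phi .
$$

Again $|\Delta|\le4\kappa^2K^{-\sigma}\le a/2$.

On one cube at resolution $J$, let $V_\pm$ be the source law given that cube's sign, averaged over its $K/J$ finer signs. By (12), each is a product of $K/J$ laws of the form $\overline{\mathrm{Po}}(h)$. Changing the coarse sign replaces $u$ by $-u$ and leaves $v$ fixed. Lemma 6(a) gives

$$
\mathsf H^2(V_+,V_-)\lesssim(K/J)(n/K)^2\kappa^4K^{-2\sigma}.
$$

The target perturbation on the same cube has $I\le\kappa^2mJ^{-1-2g}\le1$. Apply Lemma 6(b) and sum over the $J$ cubes:

$$
\mathsf H^2(M_\tau,M_0)\lesssim\kappa^4\big\{m^2/J+NJ^{-1-2g}K^{-1-2\sigma}\big\}\le2\kappa^4 .
$$

Reflecting the first coordinate within each coarse cube reverses $\phi$ and preserves $\chi^2$. Hence $\int\Delta=0$, and

$$
a\theta_\tau=-2\tau\kappa^3J^{-g}K^{-\sigma}\int\frac{\phi^2\chi^2}{1-u^2},
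$$

which does not depend on the signs. The integral $\int\phi^2\chi^2$ depends only on $K/J$. It is positive for every ratio and tends to $(\int\psi^2)^2$ as the ratio grows, so it is bounded away from zero. By (13), $|\theta_1|\asymp\kappa^3R_3(a)$. ∎

## C Proofs of the main results

*Proof of Theorem 1.* **1. Small samples.** For $n<n_0$, the interval is $\Theta$ and $F(\mu)\ge n_0^{-1/2}$, so attainment holds. Assume $n\ge n_0$ in steps 2 and 3.

**2. Coverage.** The set $I_{n,m}$ is an interval with measurable graph, since it is defined by affine inequalities and $\hat b$ takes finitely many values. By (1) and Chebyshev's inequality, $|\hat\nu-\nu|\le\lambda_\alpha C_1r_n$ with probability at least $1-\alpha/3$. On that event $\hat b\ge\mu$.

Condition on the first half of the source sample. If $\hat b\ge\mu$, then (2) shows that each error $|\hat T_A^{\,\hat b}-T_A|$ exceeds $\lambda_\alpha C_2\hat bF(\hat b)$ with conditional probability at most $\alpha/3$. When neither does, $T_Y=\theta T_D$ and $|\theta|\le1$ imply $\theta\in I_{n,m}$. Coverage is thus at least $1-\alpha$.

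**3. Length.** Length never exceeds 2, so assume $F(\mu)\le1$. Then $r_n\le\mu$. Let $\mathcal E=\{|\hat\nu-\nu|\le\nu/2\}$. By (1),

$$
P(\mathcal E^c)\lesssim r_n^2/\mu^2\le F(\mu)^2 .
$$

On $\mathcal E$ we have $\mu\le\hat b\lesssim\mu$. Since $F$ is nonincreasing, $\hat bF(\hat b)\lesssim\mu F(\mu)$ there. Applying (2) conditionally gives

$$
P\big(\mathcal E,\ |\hat T_D^{\,\hat b}-\mu|>\mu/2\big)\lesssim F(\mu)^2 .
$$

Outside these two exceptional events, $\hat T_D^{\,\hat b}\ge\mu/2$, so

$$
|I_{n,m}|\le8\lambda_\alpha C_2\,\hat bF(\hat b)/\mu\lesssim F(\mu).
$$

Hence $E_P|I_{n,m}|\lesssim F(\mu)+F(\mu)^2\lesssim F(\mu)$.

**4. Converse and frontier.** The quantity $\min\{1,F(a)\}$ is at most the sum of $\min\{1,R\}$ over the summands $R$ of $F(a)$. Lemma 7 therefore gives the converse, and with it the lower bound on $L_{n,m}(a)$. Attainment and $F(\mu)\le F(a)$ for $\mu\ge a$ give the upper bound. ∎

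*Proof of Corollary 1.* Here $\rho=1/6$, $\omega=1/10$ and $r_n\asymp n^{-1/3}$. Write $R_0=n^{-1/3}/a$ and $R_2=R_2(nm,a)$. If $R_0>1$, both sides have constant order. Otherwise it suffices to prove $R_3\le\max\{R_0,R_1,R_2\}$.

If $R_1=m^{-1/10}$, use $R_3\le(n^2ma^6)^{-1/10}=R_0^{3/5}m^{-1/10}\le R_1$. If $R_2=(nm)^{-1/6}/a$, then (4) gives $R_3\le\max\{R_0,R_2\}$. In the remaining case, $R_1=m^{-1/2}a^{-4/9}$ and $R_2=(nma^2)^{-1/10}$, so

$$
R_3\le n^{-1/5}m^{-1/10}a^{-3/5}\le n^{-1/5}m^{-1/10}a^{-46/75}=R_0^{12/25}R_1^{3/25}R_2^{2/5}.
$$

The three exponents on the right sum to one. ∎

*Proof of Corollary 2.* At $m=n$, we have $R_1\le n^{-1/2}/a$ and $R_2(n^2,a)=\min\{n^{-1/3}/a,(na)^{-1/5}\}$. The two entries cross at $a=n^{-1/6}$, and the second crosses $n^{-1/2}/a$ at $a=n^{-3/8}$. ∎

*Proof of Corollary 3.* Necessity follows from $F(a)\ge r_n/a+m^{-1/2}$. Conversely, if $a\ge r_n$, the second branch of each term $R_j$ occurring in $F$ is at most $(n\wedge m)^{-\omega}$. Since $r_n/a\to0$ forces $n\to\infty$, the two conditions imply $F(a)\to0$. ∎
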